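# A Young/Daly Law for Any Number of Checkpoint Levels under Exponential Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-level checkpointing is usually tuned to first order in the failure rates, or numerically within one family of schedules. We study what is achievable over all policies, including adaptive and randomized ones. The workload is unbounded, there are $L$ levels of independent exponential failures that may strike at any time, and restart cost depends on the failure level. We derive an upper bound on utilization that is computed from $L$ scalar equations. When checkpoint costs are additive, a schedule with one fixed interval and a binary counter has waste within a factor $\kappa=1/(\sqrt2\ln2)<1.0202$ of this bound, for all $L$, rates and costs. The constant cannot be improved. The same guarantee holds for blocking checkpoints that fit in the interval. For blocking checkpoints of any length, a modified bound is met within a factor that is at most $2\kappa$ and tends to $\kappa$ as the waste tends to zero. We also show that deep hierarchies have a scaling limit, even when every level is individually cheap.

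**Index Terms:** Fault tolerance, multi-level checkpointing, utilization, approximation guarantee.

## 1 Introduction

A large computing system fails in many ways. Processes fail often, machines less often, and whole racks rarely. Multi-level checkpointing follows this hierarchy by taking cheap checkpoints against frequent failures and expensive ones against rare failures. The operator must decide when to checkpoint and at which level.

For one level the answer is known exactly, and it reduces to the Young/Daly formula when failures are rare [2]–[5]. For a general number of levels, the strongest analytical result we know is that of Benoit et al. [10]. It concerns periodic patterns and is first order in the failure rates, so it gives no guarantee when failures are frequent.

Jayasekara, Harwood and Karunasekera [1] posed the problem for stream processing, where the workload never ends and the objective is utilization. Streaming platforms use a single checkpoint interval, so they keep one interval, draw each checkpoint's level at random, and optimize within that family. This leaves two questions. What utilization can any policy achieve? How much is lost by insisting on a single interval?

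### 1.1 Our contribution

We answer both questions, up to 2.02% of the waste, in the additive cost model of Section 2. Failures are exponential and may occur during checkpoints and restarts. Waste means one minus utilization, and throughout
$$\kappa=\frac1{\sqrt2\,\ln2}=1.02013\ldots$$

- **A bound for all policies and a schedule that nearly meets it** (Theorem 1). An explicit product of $L$ factors bounds the utilization of every policy. A deterministic single-interval schedule has waste within a factor $\kappa$ of the bound. No parameter is assumed small, and $\kappa$ is the exact worst-case gap between the bound and the optimum (Theorem 4).
- **Blocking checkpoints** (Theorem 2). Theorem 1 applies unchanged if checkpoints fit in the interval, as [1] assumes. Otherwise a modified lower bound $\hat\Omega$ on waste is met within a factor $\kappa(1+\min\{1,7\hat\Omega\})$, using unequal intervals.
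- **A scaling limit** (Theorem 3). Let $S$ be the first-order overhead, and neglect restart cost and delay. With additive costs, the optimal utilization is at least $(1-\kappa S/2)_+^2$, where $y_+=\max(y,0)$. It is at most $(1-S/2)_+^2+o(1)$ when every level is individually cheap. Such hierarchies stop making progress between $S=1.96$ and $S=2$.

The constant $\kappa$ and the use of powers of two come from Roundy's work on inventory systems with linear costs [12]. The difficulty here is that rework is itself exposed to failures, which couples the levels nonlinearly.

Section 2 defines the model and Section 3 derives its utilization. Section 4 optimizes it, and Section 5 includes long blocking checkpoints. Section 6 makes comparisons with earlier models. Section 7 discusses related work and Section 8 concludes.

## 2 Multi-Level Checkpointing Policies

Failures of level $l\in\{1,\dots,L\}$ form independent Poisson processes of rates $\lambda_l>0$. Checkpoint costs satisfy $0=c_0<c_1<\dots<c_L$. Let
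$$\mu_l=\lambda_{l+1}+\dots+\lambda_L,\qquad \mu_0=\Lambda,\qquad\mu_L=0,$$
so that $\mu_l$ is the rate of failures that a level-$l$ checkpoint does not survive.

The *history* is the part of the execution that has not been rolled back. It starts at a free level-$L$ checkpoint. A level-$l$ failure erases everything after the last checkpoint of level at least $l$, and starts a restart of length $r_l\ge0$. A level-$k$ failure during this restart begins it afresh at level $\max(k,l)$. In [1], restart cost depends instead on the level of the checkpoint being read. The two conventions agree when the $r_l$ are equal.

In a streaming topology, a checkpoint becomes usable only after a token delay $d\ge0$, and a failure during the delay cancels it. In the notation of [1], $d=(n-1)\delta$.

A *policy* chooses checkpoint times and levels from everything observed so far, possibly at random. It takes finitely many checkpoints in finite time. At time $\tau$, consider the history up to its last level-$L$ checkpoint. Let $N(\tau)$ be its length minus the costs of its checkpoints. The *utilization* of the policy is
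$$U=\limsup_{\tau\to\infty}\ \mathbb E N(\tau)/\tau .$$

We consider two cost models.

- In the **additive model**, costs enter only through this subtraction, so a cost need not fit inside one interval. The supremum of $U$ is denoted $U^*$.
- In the **blocking model**, a level-$k$ checkpoint occupies the last $c_k$ time units of the interval that it ends. That interval must therefore have length at least $c_k$. The supremum is denoted $U_b^*$, and $U_b^*\le U^*$.

A *counter schedule* is given by an interval $T$ and levels $l_0\le\dots\le l_m=L$. The $i$th checkpoint of the history is at position $iT$. If $i$ has $k$ trailing zeros in binary, its level is $l_{\min(k,m)}$. The counter $i$ is saved and restored with the checkpoint.

## 3 $L$-level Utilization Model

### 3.1 With failure and negligible restart cost

First let $r_l=d=0$. Define
$$x_l(v)=\frac{\ln(1+\mu_lv)}{\mu_l},\qquad G_l(t)=\frac{e^{\mu_lt}-1}{\mu_l},\qquad v\oplus_lv'=v+v'+\mu_lvv',$$
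where $x_L$ and $G_L$ are the identity. Then $G_l=x_l^{-1}$, and
$$x_l(v\oplus_lv')=x_l(v)+x_l(v').\tag{1}$$

We assign a *size* to each stretch of a history. A stretch of length $t$ with no interior checkpoint has size $G_0(t)$. Any other stretch is cut at an interior checkpoint of the highest level $l$. If the pieces have sizes $v'$ and $v''$, its size is $v'\oplus_lv''$. By (1), the choice of cut does not matter. By induction, a stretch of length $t$ has size between $t$ and $G_0(t)$.

The *net work* of a stretch is its length minus the costs of its interior and closing checkpoints. A *$j$-block* is a stretch between consecutive checkpoints of level at least $j$. A *period* $P$ is an $L$-block. We write $v(P)$ for its size and $w(P)$ for its net work.

**Lemma 1.** *Repeating a period $P$ gives utilization $w(P)/v(P)$. Moreover $U^*=\sup_Pw(P)/v(P)$, and $U_b^*$ is the same supremum over blocking periods.*

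*Proof.* Let $Z$ be the size of the whole history. Let $Z^{(l)}$ be its size up to the last checkpoint of level at least $l$. Taking a checkpoint does not change $Z$. We claim that between events
$$\frac{dZ}{dt}=1+\sum_{l=1}^L\lambda_l\,(Z-Z^{(l)}).\tag{2}$$

Let $y_j$ be the size of the unfinished $j$-block, and let $y_{L+1}=Z$. Then $y_{j+1}=f_j\oplus_jy_j$, where $f_j$ is constant between events. Hence $Z$ is affine in $y_j$ with slope $m_j=\prod_{i=j}^L(1+\mu_if_i)$, and $Z-Z^{(j)}=m_jy_j$.

Put $D_j=m_j(1+\mu_{j-1}y_j)$. Then $D_1=dZ/dt$ and $D_{L+1}=1$. Also
$$D_j-\lambda_jm_jy_j=m_{j+1}(1+\mu_jf_j)(1+\mu_jy_j)=D_{j+1}.$$
Summing over $j$ proves (2).

A level-$l$ failure lowers $Z$ by $Z-Z^{(l)}$. By (2), $Z_\tau-\tau$ is therefore a sum of integrals against compensated Poisson processes. The integrands are bounded on bounded time intervals, because $Z_\tau\le G_0(\tau)$. Thus $Z_\tau-\tau$ is a martingale under every policy.

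Let $u>0$ be the relevant supremum. Summing over completed periods gives $N(\tau)\le uZ_\tau$, so $\mathbb EN(\tau)\le u\tau$.

If the policy repeats $P$, then $Z\le v(P)$ until the first period completes, and $Z=v(P)$ at that moment. Optional stopping shows that the mean completion time is $v(P)$. The renewal theorem gives $U=w(P)/v(P)$. ∎

### 3.2 Including recovery cost and token delay

Put $\rho_k=G_0(r_k)$ and $K_0=1$, and define
$$K_k=\prod_{i=1}^k\frac{1+\mu_{i-1}\rho_i}{1+\mu_i\rho_i},\qquad K=e^{\Lambda d}K_L,\qquad \mu_k'=\frac{e^{\Lambda d}\mu_kK_k}{1+\mu_kK_kG_0(d)}.\tag{3}$$

**Lemma 2.** *For arbitrary $r_l$ and $d$, Lemma 1 holds with $w(P)/(Kv(P))$ in place of $w(P)/v(P)$, where sizes are computed from the rates $\mu'_k$.*

*Proof.* Follow the history as seen by the last operator. The system then behaves like one without delay that resumes running only after a restart and $d$ further failure-free time units. Decisions must be made $d$ in advance. This loses no information, since a failure in between cancels the checkpoint.

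A *recovery* lasts from a failure of the running system until it runs again. Its level is the highest failure level within it. Measured in running time, recoveries form a Poisson process whose levels and durations are independent, identically distributed marks. A level-$k$ recovery acts on the history as a level-$k$ failure. So the proof of Lemma 1 applies in running time.

Let $\sigma(\tau)$ be the running time accumulated by time $\tau$. It is a bounded stopping time, and $\sigma(\tau)/\tau$ converges to a constant $1/K$ almost surely and in mean. Hence $\mathbb EN(\tau)\le u\,\mathbb E\sigma(\tau)$, and a repeated period is slowed by exactly $K$. It remains to compute $K$ and the rates.

First let $d=0$. A stay in a level-$k$ restart ends with success or with a higher-level failure. Each attempt has mean length $(1-e^{-\Lambda r_k})/\Lambda$. It is the last attempt with probability $e^{-\Lambda r_k}+(1-e^{-\Lambda r_k})\mu_k/\Lambda$. The mean stay is therefore $\rho_k/(1+\mu_k\rho_k)$.

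Let $K_k$ be the time spent running or in restarts of level at most $k$, per unit of running time. Level-$k$ stays begin at rate $\lambda_kK_{k-1}$, so
$$K_k=K_{k-1}\Big(1+\frac{\lambda_k\rho_k}{1+\mu_k\rho_k}\Big),$$
which agrees with (3). Each recovery of level above $k$ leaves the states counted by $K_k$ exactly once. Such recoveries therefore have rate $\mu_kK_k$.

Once restarts are removed from the clock, the delay acts as a restart of length $d$ at every level. Apply the same computation again, with rates $\mu_kK_k$. The product telescopes and gives (3). ∎

From now on we take $r_l=d=0$. **Theorems 1–3 hold for arbitrary restart costs and delay after replacing the rates by those in (3) and each utilization $U$ by $KU$.**

## 4 Optimization of Utilization

### 4.1 The optimal sizes

Joining blocks at level $j$ adds their $x_j$-values. If the number of blocks could be fractional, work would therefore grow with size as a function of the form $e+Qx_j(v)$. We splice one such function for each level.

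Let $A_k(v)=(1+\mu_kv)x_k(v)$ and
$$I_k\Phi(v)=\Phi(v)-A_k(v)\Phi'(v).$$
This is the constant $e$ for which a function $e+Qx_k$ is tangent to $\Phi$ at $v$.

Start with $e_0=0$, $Q_0=1$ and $\Phi_0=x_0$. For $j=1,\dots,L$, let $v_j>0$ solve
$$\max_{k\ge j}\ \{I_k\Phi_{j-1}(v_j)-c_k\}=0.\tag{4}$$
Let $\Phi_j=e_j+Q_jx_j$ be tangent to $\Phi_{j-1}$ at $v_j$, and call the common slope $s_j$. Thus
$$e_j=I_j\Phi_{j-1}(v_j),\qquad s_j=\frac{Q_{j-1}}{1+\mu_{j-1}v_j}=\frac{Q_j}{1+\mu_jv_j}.$$
Finally set
$$\boxed{\,Q=Q_L=\prod_{j=1}^L\frac{1+\mu_jv_j}{1+\mu_{j-1}v_j}\,},\qquad\Omega=1-Q.\tag{5}$$

**Theorem 1.** *For all $L$, failure rates and checkpoint costs:*

*(a) Every policy, additive or blocking, has waste at least $\Omega$.*

*(b) In the additive model, some counter schedule has waste at most $\kappa\Omega$. Its interval is at least $x_0(v_1)/\sqrt2$, so it is also a blocking schedule if $c_L\le x_0(v_1)/\sqrt2$.*

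With restarts and delay, part (a) reads $U\le Q/K$. Since $K\ge1$, part (b) implies $1-U\le\kappa(1-Q/K)$, so the guarantee also holds for the total waste.

For $L=1$ and $T=x_0(v_1)$, equation (4) becomes $T-(1-e^{-\Lambda T})/\Lambda=c_1$. This is the known equation for the optimal single-level interval [3], [5].

**Lemma 3.** *Equation (4) has a unique solution, and $v_1\le\dots\le v_L$. Also $e_j\le c_j$ and $e_L=c_L$. If $e_j<c_j$, then $v_{j+1}=v_j$.*

*Proof.* For $k\ge j$ and $v>0$, the identity $A_k'=1+\mu_kx_k$ gives
$$(I_k\Phi_{j-1})'=\Phi_{j-1}'A_k\Big(\frac{\mu_{j-1}}{1+\mu_{j-1}v}-\frac{\mu_k}{1+\mu_kv}\Big)>0.$$
So the left side of (4) is continuous and strictly increasing. It is negative at $0$, because $e_{j-1}\le c_{j-1}$ by induction. Its term $k=L$ tends to infinity. Hence there is a unique root, $e_j\le c_j$, and $e_L=c_L$.

By tangency, $I_k\Phi_j(v_j)=I_k\Phi_{j-1}(v_j)\le c_k$ for $k>j$. This gives $v_{j+1}\ge v_j$. If $e_j<c_j$, one of these inequalities is an equality, so $v_{j+1}=v_j$. ∎

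### 4.2 A bound for every policy

Define $\omega_j=\lambda_jv_js_j=Q_{j-1}-Q_j$, so that $\sum_j\omega_j=\Omega$. Let $\Delta_j=\Phi_j-\Phi_{j-1}$. Integrating the difference of the derivatives gives
$$\Delta_j(v)=\lambda_js_j\int_{v_j}^v\frac{(y-v_j)\,dy}{(1+\mu_{j-1}y)(1+\mu_jy)}\ \ge0.\tag{6}$$
The next identity shows that $\Delta_j$ is the exact penalty for giving a $j$-block the wrong size.

**Lemma 4.** *If a period $P$ has $n_j$ checkpoints of level $j$, including its closing one, then*
$$w(P)=Q\,v(P)-\sum_{j=1}^L\ \sum_{j\text{-blocks }B}\Delta_j(v(B))-\sum_{j=1}^Ln_j(c_j-e_j).\tag{7}$$

*Proof.* Write $[f]_j$ for the sum of $f(v(B))$ over the $j$-blocks of $P$. The length of $P$ is $[\Phi_0]_1$. By definition,
$$[\Phi_j]_j=[\Phi_{j-1}]_j+[\Delta_j]_j.$$
For $j<L$, there are $n_j$ more $j$-blocks than $(j+1)$-blocks. So (1) gives
$$[\Phi_j]_{j+1}=[\Phi_j]_j-n_je_j.$$
Finally $[\Phi_L]_L=e_L+Qv(P)$ and $n_L=1$. Chaining these equalities shows that the length of $P$ is $Qv(P)-\sum_j[\Delta_j]_j+\sum_jn_je_j$. Subtracting the costs gives (7). ∎

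All subtracted terms in (7) are nonnegative. With Lemma 1, this proves Theorem 1(a).

### 4.3 A schedule with a single interval

We now prove Theorem 1(b). Define windows around the optimal sizes by
$$a_j=G_j\big(x_j(v_j)/\sqrt2\big),\qquad b_j=G_j\big(\sqrt2\,x_j(v_j)\big)=a_j\oplus_ja_j.$$
Note that
$$G_j(\theta x_j(v))=\theta\int_0^v(1+\mu_jy)^{\theta-1}dy.\tag{8}$$
This increases with $v$. It decreases with $\mu_j$ if $\theta<1$, and increases with $\mu_j$ if $\theta>1$. Hence $a_1\le\dots\le a_L$, and $b_{j+1}\le b_j$ whenever $v_{j+1}=v_j$.

**Construction.** For $0<V<b_L$, let $\ell(V)$ be the largest $k$ with $b_k\le V$, or $0$ if there is none. Define a stretch $\mathcal T(V)$ of size $V$ recursively.

- If $\ell(V)=0$, it is a single interval of length $x_0(V)$.
- Otherwise it consists of two copies of $\mathcal T(g(V))$ joined by a checkpoint of level $\ell(V)$, where $g=g(V)>0$ solves $2g+\mu_{\ell(V)}g^2=V$.

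The recursion ends because $g(V)\le V/2$. The function $\ell$ is nondecreasing, so $g$ is strictly increasing.

Take $V_0\in[a_L,b_L)=[a_L,2a_L)$ and close $\mathcal T(V_0)$ with a level-$L$ checkpoint. Repeating this period is a counter schedule. If $e_j<c_j$, then $b_{j+1}\le b_j$ by Lemma 3, so level $j$ is never used. The last sum in (7) therefore vanishes.

Let $z_j=g^{i_j}(V_0)$ be the first of $V_0,g(V_0),g^2(V_0),\dots$ at which $\ell<j$. The period has $2^{i_j}$ $j$-blocks, each of size $z_j$. We claim that
$$a_j\le z_j<b_j.\tag{9}$$
The upper bound holds because $\ell(z_j)<j$. If $i_j=0$, then $z_j\ge a_L\ge a_j$. Otherwise $z_j=g(V)$ with $k=\ell(V)\ge j$. Then $V\ge a_k\oplus_ka_k$, so $z_j\ge a_k\ge a_j$.

In particular, (8) shows that the interval satisfies $T=x_0(z_1)\ge x_0(a_1)\ge x_0(v_1)/\sqrt2$. By (7), the waste of the schedule is
$$\Omega+\sum_j2^{i_j}\Delta_j(z_j)/V_0.\tag{10}$$

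**Averaging.** Choose $V_0$ with density $1/(V_0\ln2)$. The map $V_0\mapsto z_j$ is piecewise smooth with finitely many pieces.

It is also injective. Indeed, suppose $g^i(V_0)=g^{i'}(V_0')$ with $i\ge i'$. Then $g^{i-i'}(V_0)=V_0'$. Since $g(V)\le V/2$ and both points lie in $[a_L,2a_L)$, this forces $i=i'$ and $V_0=V_0'$.

In one halving step $V=2g+\mu g^2$, we have
$$\frac{2\,dV}{V^2}=\frac{4(1+\mu g)}{(2+\mu g)^2}\,\frac{dg}{g^2}\le\frac{dg}{g^2}.$$
Iterating, and using injectivity and (9), gives
$$\mathbb E\,\frac{2^{i_j}\Delta_j(z_j)}{V_0}\le\frac1{\ln2}\int_{a_j}^{b_j}\Delta_j(z)\,\frac{dz}{z^2}.\tag{11}$$

**Estimating the integral.** Write $\mu=\mu_j$, $\xi=x_j(z)$ and $\xi_0=x_j(v_j)$. Expressions at $\mu=0$ are read as limits. From (6) and $\mu_{j-1}\ge\mu$,
$$\Delta_j(z)\le\lambda_js_j\int_{v_j}^z\frac{(y-v_j)\,dy}{(1+\mu y)^2}=\lambda_js_j\int_{\xi_0}^{\xi}\frac{1-e^{-\mu(\eta-\xi_0)}}{\mu}\,d\eta.$$
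For $\eta\ge\xi_0$, the last integrand is at most $\eta-\xi_0$. For $0\le\eta<\xi_0$, its absolute value is $G_j(\xi_0-\eta)$, which is at most $(\xi_0-\eta)v_j/\xi_0$ by convexity. Since $v_j\ge\xi_0$, both cases give
$$\Delta_j(z)\le\omega_j\,\frac{(\xi-\xi_0)^2}{2\xi_0}.\tag{12}$$
Moreover,
$$\frac{dz}{z^2}=\Big(\frac{\mu}{2\sinh(\mu\xi/2)}\Big)^2d\xi\le\frac{d\xi}{\xi^2}.$$
The right side of (11) is therefore at most
$$\frac{\omega_j}{\ln2}\int_{1/\sqrt2}^{\sqrt2}\frac{(y-1)^2}{2y^2}\,dy=\frac{\omega_j}{\ln2}\Big(\frac1{\sqrt2}-\ln2\Big)=(\kappa-1)\omega_j.$$
Summing over $j$, the mean of (10) is at most $\kappa\Omega$. Some $V_0$ does at least as well, which proves Theorem 1(b). ∎

Since $\xi\le z$ and $3/(2\sqrt2)<1.061$, inequality (12) also gives
$$\Delta_j(z)\le0.061\,\omega_jz\qquad(a_j\le z\le b_j).\tag{13}$$
As $2^{i_j}z_j\le V_0$, every choice of $V_0$ has waste at most $1.061\,\Omega$.

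## 5 Including Long Blocking Checkpoints

A long blocking checkpoint forces an oversized interval. We include the resulting penalty in its cost.

Let $\Phi$ equal $\Phi_j$ on $[v_j,v_{j+1})$, where $v_0=0$ and $v_{L+1}=\infty$. Its derivative is continuous and decreases from $1$ to $Q$. Hence
$$Qv\le\Phi(v)\le v,\qquad \Phi(v)=x_0(v)+\sum_{j:\,v_j<v}\Delta_j(v).\tag{14}$$

Put $\beta_k=G_0(c_k)$. We seek *effective costs* $\hat c_k=\Phi(\beta_k)$, where $\Phi$ is itself built from the costs $\hat c$. To find them, run recursion (4), using at step $j$ the provisional costs
$$c_k^{(j)}=c_k+\sum_{i<j:\ v_i<\beta_k}\Delta_i(\beta_k).$$
These are the values at $\beta_k$ of the increasing function spliced so far. They increase strictly with $k$ and do not decrease with $j$, so the proof of Lemma 3 still applies.

If $k\ge j$ attains the maximum at step $j$, then $\Phi_{j-1}(v_j)>c_k^{(j)}$. It follows that
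$$v_j>\beta_k\ge\beta_j,\tag{15}$$
and so this provisional cost never changes again. The same $v_j$ therefore solve (4) for the final costs $\hat c_k=c_k^{(L+1)}$, as required.

In the rest of this section, all notation from Section 4 refers to $\hat c$, and we write $\hat\Omega=1-Q$.

**Theorem 2.** *For blocking checkpoints of any length,*
$$\hat\Omega\le1-U_b^*\le\kappa\,\hat\Omega\,\big(1+\min\{1,7\hat\Omega\}\big).$$

*Proof.* **Lower bound on waste.** Apply (7), with costs $\hat c$, to a blocking period. For each level-$k$ checkpoint, the true net work exceeds the effective net work by
$$\hat c_k-c_k=\sum_{j:\,v_j<\beta_k}\Delta_j(\beta_k).$$
By (15), each such $j$ is less than $k$. So the checkpoint closes a $j$-block, whose size is at least $\beta_k$ and whose penalty is at least $\Delta_j(\beta_k)$. Distinct checkpoints close distinct blocks. Hence $w(P)\le Qv(P)$.

**A preliminary estimate.** Let $R(V)$ be the length of $\mathcal T(V)$ minus the effective costs of its interior checkpoints, and put $h(V)=V-R(V)$. Apply (7) to $\mathcal T(V)$ closed as a period. If $v_j>V$, the only $j$-block is the whole stretch, so
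$$R(V)=\Phi(V)-\sum_{j:\,v_j\le V}[\Delta_j]_j.$$
For the remaining $j$, the blocks have sizes in $[a_j,b_j)$, as in (9), and these sizes sum to at most $V$. By (13) and (14),
$$R(V)\le\Phi(V),\qquad 0\le h(V)\le1.061\,\hat\Omega V.\tag{16}$$

Call size minus net work the *loss* of a stretch. If $\mathcal T(V)$ is closed at level $k$, its effective loss is $h(V)+\hat c_k$. Since size is at least length, this is at least the total effective cost of its checkpoints.

**First repair.** Suppose $V\ge\beta_k$ and $k\ge\ell(V)$. Descend through the halving tree of $\mathcal T(V)$. Stop at a node that is a single interval. Also stop at a node of size $V'$, closed at level $k'$, if $g(V')<\beta_{k'}$, and call that node *critical*. By induction, every node reached has size at least $\beta_{k'}$, where $k'$ is its closing level.

Replace each critical node by one interval of the same size. The result is blocking, still has size $V$, and has interior levels at most $\ell(V)$. Each new interval has nonnegative net work. The node it replaces had effective net work at most
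$$2R(g(V'))-\hat c_{k'}\le2\Phi(\beta_{k'})-\hat c_{k'}=\hat c_{k'}.$$
Critical nodes have distinct closing checkpoints, and true costs are at most effective costs. The true loss after the repair is therefore at most
$$2\,(h(V)+\hat c_k).\tag{17}$$

Now take the period of Theorem 1(b), whose effective loss is at most $\kappa\hat\Omega V_0$. We may assume $\kappa\hat\Omega<1$, since otherwise the claim is trivial. Then $\Phi(V_0)\ge R(V_0)>\hat c_L$, so $V_0>\beta_L$. By (17), the repaired period has waste at most $2\kappa\hat\Omega$.

**Second repair.** Suppose $\hat\Omega\le1/7$. We treat the critical nodes of the same period more carefully. Take one of size $V$, closed at level $k$, and put $l=\ell(V)$ and $\beta=\beta_k$. Write $V=y\oplus_l\beta$. Then $0\le y<\beta$, and $2g(V)\le y+\beta$ by convexity of $G_l$.

If $y\ge\beta_l$, replace the node by the first repair of $\mathcal T(y)$, closed at level $l$, followed by an interval of length $c_k$. If $y<\beta_l$, replace it by a single interval of size $V$, and note that $y\le\hat c_l/Q\le2\hat c_l$.

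In both cases the size is preserved. By (16) and (17), the net work is at least $y-2.122\,\hat\Omega\beta-2\hat c_l$. The original effective net work was at most $y+\beta-\hat c_l-\hat c_k$. So the loss grows by at most
$$(\beta-\hat c_k)+2.122\,\hat\Omega\beta+\hat c_l.$$

By (14), $\beta-\hat c_k\le\hat\Omega\beta$. Also $(1-1.061/7)V\le R(V)\le2\beta$, so $\hat c_l\le h(V)\le2.51\,\hat\Omega\beta$. The increase is thus at most $6\hat\Omega\beta\le7\hat\Omega\hat c_k$. Summing over critical nodes, the loss of the period grows by a factor of at most $1+7\hat\Omega$. ∎

## 6 Comparison and Scaling Up

### 6.1 Comparison to the first-order model

We return to the additive model. Put $\gamma_l=c_l-c_{l-1}$, and define the first-order overhead
$$S=\min_{0<T_1\le\dots\le T_L}\ \sum_{l=1}^L\Big(\frac{\gamma_l}{T_l}+\frac{\lambda_lT_l}2\Big).$$
If $\gamma_l/\lambda_l$ is nondecreasing, then $S=\sum_l\sqrt{2\lambda_l\gamma_l}$, which is the form found in [10].

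Let $\varepsilon=\max_l\mu_{l-1}c_l$. This is small when each checkpoint is short compared with the mean time between failures of its own level or higher.

**Theorem 3.** *For all parameters, $\Omega\le S$ and*
$$(1-\kappa S/2)_+^2\ \le\ U^*\ \le\ (1-S/2)_+^2+\sqrt{8\varepsilon}.$$

*Proof.* We have $A_l(v)=\int_0^v(1+\ln(1+\mu_ly))\,dy$. The derivative with respect to $\mu_l$ lies between $v^2/(2(1+\mu_lv))$ and $v^2/2$. Also $I_k\Phi_{j-1}(v_j)=e_{j-1}+s_j(A_{j-1}-A_k)(v_j)$. For $k\ge j$, it follows that
$$\frac{(\mu_{j-1}-\mu_k)s_jv_j^2}{2(1+\mu_{j-1}v_j)}\le I_k\Phi_{j-1}(v_j)-e_{j-1}\le\frac{(\mu_{j-1}-\mu_k)s_jv_j^2}{2}.\tag{18}$$
In particular, $e_j>e_{j-1}\ge0$. For nondecreasing $T_j$, summation by parts gives
$$\sum_j\frac{\gamma_j}{T_j}-\sum_j\frac{e_j-e_{j-1}}{T_j}=\sum_{j<L}(c_j-e_j)\Big(\frac1{T_j}-\frac1{T_{j+1}}\Big)\ge0.\tag{19}$$
Taking $k=j$ in (18) gives $2\lambda_j(e_j-e_{j-1})\ge\omega_j^2/Q_{j-1}\ge\omega_j^2$. By (19) and the arithmetic–geometric mean inequality, $S\ge\sum_j\omega_j=\Omega$.

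**Upper bound.** Take $T_j=v_j\sqrt{s_j}$. This sequence is nondecreasing, because $v^2\Phi'(v)$ is increasing. By Lemma 3, the sum in (19) is zero for this choice. Put $\zeta=\max_j\mu_{j-1}v_j$. Then (18) gives
$$S\le\sum_j\lambda_jT_j=\sum_j\frac{Q_{j-1}-Q_j}{\sqrt{s_j}}\le2\sqrt{1+\zeta}\,\big(1-\sqrt Q\big).\tag{20}$$
The last step uses $Q_{j-1}-Q_j\le2\sqrt{Q_{j-1}}(\sqrt{Q_{j-1}}-\sqrt{Q_j})$ and $Q_{j-1}/s_j\le1+\zeta$.

Let $j$ attain $\zeta$, and let $k$ be the first index with $\mu_k\le\mu_{j-1}/2$. Then $c_k\le\varepsilon/\mu_{k-1}\le2\varepsilon/\mu_{j-1}$. Combining this with (4), (18) and $s_j\ge Q$ yields $\zeta^2/(1+\zeta)\le8\varepsilon/Q$. With $y=(1-S/2)_+$, inequality (20) now gives
$$\sqrt Q\le y+1-\frac1{\sqrt{1+\zeta}}\le y+\frac{\zeta}{2\sqrt{1+\zeta}}\le y+\sqrt{2\varepsilon/Q}.$$
Hence $Q\le(y^2+Q)/2+\sqrt{2\varepsilon}$, and so $U^*\le Q\le y^2+\sqrt{8\varepsilon}$.

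**Lower bound.** We use the standard rounding of [12], [13]. Round each minimizer $T_l$ to the nearest point, on a logarithmic scale, of $\{2^{i+\theta}:i\in\mathbb Z\}$, with $\theta$ uniform in $[0,1)$. This multiplies both $T_l$ and $1/T_l$ by $\kappa$ in expectation. So there are values $T_l$, each dividing the next, for which $X=\sum_l\gamma_l/T_l$ and $Y=\sum_l\lambda_lT_l/2$ satisfy $X+Y\le\kappa S$.

Build a period by taking a checkpoint of level at least $l$ exactly when the size $Z$ of the history reaches a multiple of $T_l$. The period has size $T_L$. By (2) and Jensen's inequality, its length is
$$\int_0^{T_L}\frac{dZ}{1+\sum_l\lambda_l\,(Z\bmod T_l)}\ \ge\ \frac{T_L}{1+Y}.$$
Thus $U^*\ge1/(1+Y)-X$.

Put $s=\sqrt{XY}\le\kappa S/2$. We may assume $s<1$. Rescale all the $T_l$ by a common factor so that $Y=s/(1-s)$ and $X=s(1-s)$. This gives $U^*\ge(1-s)^2$. ∎

So utilization stays bounded away from zero for $S\le1.96$, whatever the number of levels. If $S\ge2$ and $\varepsilon\to0$, it tends to zero under every policy. For example, take $\mu_l=2^{-l}$ for $l<L$ and $c_l=\varepsilon2^{l-1}$. Then $S\ge L\sqrt{\varepsilon/2}$, so $U^*\le\sqrt{8\varepsilon}$ once $L\ge\sqrt{8/\varepsilon}$.

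### 6.2 Comparison of the bound to the optimum

**Theorem 4.** *The supremum of $(1-U^*)/\Omega$ over all $L$, rates and costs is $\kappa$.*

*Proof.* Theorem 1 shows that the supremum is at most $\kappa$. For the converse, let $\alpha>0$ and $q\in(1,2]$, and take $L\log_2q>1$. Set $c_l=\alpha q^l$ for $1\le l\le L$ and $\mu_l=\alpha q^{-l}$ for $0\le l<L$. The choice $T_l=\sqrt2\,q^{l-1/2}$ gives
$$\Omega\le S\le\alpha\big(\sqrt2\,L(q-1)/\sqrt q+2\big).$$

Consider a stretch of length $t$ with no interior level-$L$ checkpoint. We claim that its size, minus its length, plus its interior costs, is at least $\alpha t(\log_2t-1)$. For one interval, this follows from $G_0(t)-t\ge\alpha t^2/2$ and $z\ge\log_2z$.

Joining stretches of lengths $t',t''$ and sizes $v',v''$ at level $l<L$ adds
$$c_l+\mu_lv'v''\ge2\alpha\sqrt{t't''}\ge\alpha\,(t\log_2t-t'\log_2t'-t''\log_2t''),$$
where $t=t'+t''$. The second step is Lin's inequality [14],
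$$-p\log_2p-(1-p)\log_2(1-p)\le2\sqrt{p(1-p)}\qquad(0\le p\le1).$$
The claim follows by induction.

Every period of length $t$ therefore satisfies
$$v-w\ge\alpha t\,(\log_2t-1+q^L/t)\ge\sigma t,\qquad\sigma=\alpha(L\log_2q-1).$$
Since $w\le t$, Lemma 1 gives $1-U^*\ge\sigma/(1+\sigma)$. Let $\alpha\to0$, then $L\to\infty$, then $q\to1$. The resulting lower bound on $(1-U^*)/\Omega$ tends to $\kappa$. ∎

### 6.3 Comparison to probabilistic checkpointing

Consider the two-level scheme of [1] with no restart cost or delay. Each checkpoint has level $l$ with probability $p_l$, drawn afresh every time. Intervals complete at rate $\nu=1/G_0(T)$, and level-2 checkpoints at rate $\phi=\nu p_2$.

An interval closed at level 1 is kept exactly when the next level-2 checkpoint precedes the next level-2 failure. This has probability $\phi/(\phi+\lambda_2)$. Hence
$$1-U\ge(1-\nu T)+\phi c_2+\nu Tp_1\frac{\lambda_2}{\phi+\lambda_2}.$$

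Take $\lambda_1=\alpha^7$, $\lambda_2=\alpha^8$, $c_1=\alpha^2$ and $c_2=1$, with $\alpha\to0$. Waste $O(\alpha^4)$ forces $\Lambda T=O(\alpha^4)$ and $\phi=O(\alpha^4)$, and hence $p_2=O(\alpha)$. The waste is then at least
$$\phi+(1-o(1))\frac{\lambda_2}{\phi+\lambda_2}\ge(2-o(1))\alpha^4.$$
Here $S=(\sqrt2+o(1))\alpha^4$, and a counter schedule wastes at most $\kappa S$. For small $\alpha$, the best probabilistic scheme therefore wastes over 38% more than a counter schedule.

## 7 Related Work

Young [2] and Daly [3] derived the single-level interval, and Bougeret et al. [4] proved that periodic checkpointing is optimal for exponential failures. Jayasekara et al. [5] gave the single-level utilization of a streaming topology. For $L=1$, Lemma 2 recovers their factor $e^{-\Lambda(r_1+d)}$. The objective, the token delay and the single-interval requirement studied here come from [1].

Vaidya [6] analyzed two-level recovery. Moody et al. [7] and Dauwe et al. [8] evaluate multi-level patterns by recursive models and search their parameters numerically. Our size recursion is an evaluation of this kind. Di et al. [9] optimize two-level patterns for jobs of unknown length, assuming no failures during recovery.

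The closest work is that of Benoit et al. [10]. For any number of levels, they find the first-order optimal pattern and the best subset of levels. Theorem 1 removes the first-order approximation, compares against all policies, and bounds the cost of using whole numbers of checkpoints. Equation (4) performs the level selection. Dynamic programs for finite task chains appear in [11].

The program defining $S$ is the usual relaxation of serial lot sizing. Its rounding to powers of two within a factor $\kappa$ is due to Roundy [12], and a randomized treatment is given by Teo and Bertsimas [13]. Those arguments use an objective that is a sum of terms proportional to $T_l$ and $1/T_l$. Identity (7) and estimates (11) and (12) replace that structure here. Choosing a storage level by a binary counter is familiar from Tower of Hanoi backup rotation. Limits that checkpointing places on scaling were studied in a different model by Yang et al. [15], who call them a reliability wall.

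## 8 Conclusion

Under exponential failures and additive checkpoint costs, formula (5) determines the least waste of multi-level checkpointing to within the sharp factor $\kappa$. This holds for any number of levels and includes token delay and restart costs that depend on the failure level. A platform with one checkpoint interval needs only a counter to meet the guarantee, and adaptivity and randomization together can reduce its waste by less than 2%.

We have not determined whether the factor $\kappa$ holds for blocking checkpoints of every length. Restart costs that depend on the level of the checkpoint being read also remain open.
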